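\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\BT}{\mathrm{BT}}
\newcommand{\fix}{\mathsf{fix}}
\newcommand{\CK}{\omega_1^{\mathrm{CK}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\der}[3]{\left.\frac{\partial #1}{\partial #2}\right|_{#3}}
\newcommand{\ite}[3]{\mathsf{if}\ #1\ \mathsf{then}\ #2\ \mathsf{else}\ #3}

\title{The Newton--Leibniz Formula for Recursive Programs\\ with Moving Discontinuities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Hu introduced a lambda-calculus with derivatives and integrals, and proved the Newton--Leibniz formula for normalizable terms whose variable ranges over tuples of base values. Over the reals, with first-order analytic primitives, we extend the formula to variables of function type and to programs with comparisons, general recursion, and inner integrals whose discontinuities move with the parameters. The program must evaluate to a continuous function along the path of integration. An inner integral evaluates only if its integrand switches finitely often and each piece extends analytically to its endpoints. The outer integral is that of Denjoy and Khintchine. We show that the Henstock--Kurzweil integral is too weak, even for elementary primitives, and that neither condition on inner integrals can be omitted. If no inner integrand contains a comparison, transfinitely iterated improper Riemann integrals suffice. For computable primitives, the supremum of the number of iterations is then exactly the Church--Kleene ordinal.
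\end{abstract}

\section{Introduction}

A derivative is most useful when the original program can be recovered from it. Xu and Hu \cite{XH} made this the basis of a typed lambda-calculus, whose central theorem is the Newton--Leibniz formula
\begin{equation}\label{eq:NL}
\int_a^b \der{t}{y}{x}\,dx \;=\; t[b/y]\ominus t[a/y].
\end{equation}
Their theorem has three limitations. Both sides must have finite normal forms, which excludes recursion whose depth depends on the input. Nonsmooth operations are excluded by a standing assumption on the primitives. Finally, $y$ cannot be a function. They name the last two as directions for further work.

Two lines of work address parts of this. The first concerns smooth maps, for which the formula is known at higher types \cite{Ehr,CL,Lem}. The second concerns programs that branch. Bolte and Pauwels \cite{BP} prove the formula for continuous first-order programs with finitely many log-exp branches. For recursive programs without integrals, automatic differentiation is correct almost everywhere \cite{MP,HLMS}. Almost everywhere correctness alone does not give \eqref{eq:NL}, as the Cantor function shows.

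Integrals and comparisons also interact badly. The term $\int_0^1(\ite{y\ge x}{1}{0})\,dx$ equals $y$ on $[0,1]$, but differentiating its branches gives $0$. Languages that repair this exist \cite{Teg,Potto}. We know of no Newton--Leibniz theorem that combines such integrals with general recursion.

The key idea can be seen in this example. Near $y=1/2$ the integrand switches at the point $x=y$, which is an analytic function of the parameter. Cutting there gives the branch-free formula $\int_0^y 1\,dx+\int_y^1 0\,dx$, whose derivative is right. If a test has a zero of order $\mu$, we follow the simple zero of its $(\mu-1)$-st derivative instead. A recursive program may use infinitely many such formulas, on very irregular sets of inputs. However, it uses only countably many, and that is enough for the Denjoy--Khintchine integral.

Our contributions are as follows. Throughout, the base type is $\R$, the primitives are first-order and analytic, and inner integrals are subject to conditions (I1) and (I2) of Section~\ref{sec:sem}.
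\begin{itemize}
\item We give a semantics for derivatives and integrals in the presence of comparisons and recursion. It needs no transversality or invertibility assumption on the tests. (Section~\ref{sec:calc})
\item We prove \eqref{eq:NL} at all types for programs that evaluate to a continuous function along the path. For real parameters we prove it along every absolutely continuous curve. (Section~\ref{sec:NL})
\item We study which integral the formula requires.
\begin{itemize}
\item With arbitrary analytic primitives, the programmable continuous functions on $[0,1]$ are exactly those covered by countably many analytic graphs. The Henstock--Kurzweil integral fails already with elementary primitives. (Section~\ref{sec:def})
\item Without comparisons in inner integrands, iterated improper integrals suffice. For computable primitives the exact bound on the iteration is $\CK$. (Section~\ref{sec:rank})
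\end{itemize}
\item We deduce Taylor's theorem under corresponding continuity assumptions, and give counterexamples to the formula when its hypotheses are omitted. (Sections~\ref{sec:taylor} and~\ref{sec:disc})
\end{itemize}

\section{Calculus}\label{sec:calc}

As in \cite{XH}, a term is first normalized and then interpreted at base type. Here the normal form may be infinite.

\subsection{Syntax}

Types are $T::=\B\mid(T_1,\dots,T_n)\mid T\to T$, where $\B$ is the type of reals and $n\ge1$. Terms are those of the simply typed lambda-calculus with tuples, over the following constants.
\begin{itemize}
\item \emph{Primitives} $\varphi$ with $m\ge0$ real arguments and a real result. Each is a real-analytic function on an open, not necessarily connected, subset of $\R^m$. They include the real constants and the four arithmetic operations.
\item A conditional $\ite{t_0\ge0}{t_1}{t_2}$ on real terms. Other comparisons are defined from it.
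\item Constants of types $(\B\to\B)\to\B\to\B$ and $(\B\to\B)\to\B\to\B\to\B$. Their applications to $\lambda x.t$ are written $\der{t}{x}{a}$ and $\int_a^b t\,dx$.
\item $\fix:(T\to T)\to T$ for every $T$.
\end{itemize}
We omit sum types, which can be encoded by a real tag and a conditional.

\subsection{Operations at Higher Types}\label{sec:types}

Addition $\oplus$, subtraction $\ominus$, multiplication $t*r$ by a real $r$, and the conditional are lifted to every result type through tuples and abstractions. So are the derivative and the integral in a real variable. For example, $(t\oplus t')\,z=t\,z\oplus t'\,z$.

For a variable of type $S$, the derivative of a term of type $T$ has type $\partial T/\partial S$, where $\partial T/\partial\B=T$. If $S=(S_1,\dots,S_n)$, this type is the tuple of the $\partial T/\partial S_i$, and we take the reduction rules of \cite{XH} as definitions:
\begin{align*}
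\der{t}{y}{a}&:=\Bigl(\der{\,t[(\pi_1a,\dots,y_i,\dots,\pi_na)/y]}{y_i}{\pi_ia}\Bigr)_{i=1,\dots,n},\\
\int_a^b w\,dx&:=\bigoplus_{i=1}^n\int_{\pi_ia}^{\pi_ib}\pi_i\bigl(w[(\pi_1b,\dots,\pi_{i-1}b,x_i,\pi_{i+1}a,\dots,\pi_na)/x]\bigr)\,dx_i .
\end{align*}
If $S$ is a function type, we put $\partial T/\partial S=S\to T$ and use directional derivatives and straight segments, as is usual for smooth maps:
\begin{align*}
\der{t}{y}{a}&:=\lambda h{:}S.\ \der{\,t[a\oplus h*r/y]}{r}{0},\\
\int_a^b w\,dx&:=\int_0^1 \bigl(w[a\oplus(b\ominus a)*s/x]\bigr)\,(b\ominus a)\;ds .
\end{align*}
The product $w*h$ of a derivative and an increment is $\bigoplus_i\pi_iw*\pi_ih$ at a tuple type and $w\,h$ at a function type.

An \emph{observation} $O$ for $T$ is a sequence of projections and applications to closed terms that leads from $T$ to $\B$. Terms of type $T$ are compared through their observations. Up to $\beta\eta$-equality, observations commute with the lifted operations.

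\subsection{Normal Forms}

A \emph{program} is a term $u:\B$ whose free variables are real. Add a constant $\bot:\B$, lift it to all types, and replace each $\fix$ in $u$ by $\lambda f.f^m\bot$. The long normal form $E_m$ of the result is generated by
\[
E::=x\mid\bot\mid\varphi(E,\dots,E)\mid\ite{E\ge0}{E}{E}\mid\der{E}{x}{E}\ \Big|\ \int_E^E E\,dx .
\]
The tree $E_{m+1}$ arises from $E_m$ by replacing some leaves $\bot$. The limit is the B\"ohm tree $\BT(u)$, which is invariant under $\beta\eta$-conversion and unfolding of $\fix$; see \cite{AC}.

A finite tree without conditionals and without $\bot$ is \emph{plain}. A tree is \emph{flat} if no conditional occurs inside an integrand, and a program is flat if its B\"ohm tree is.

A plain tree denotes a partial function in the ordinary way. An integral is defined when its limits are defined and its integrand is defined on the closed segment between them. By induction, and compactness of the segment, this function has an open domain and is analytic.

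\subsection{Semantics}\label{sec:sem}

Let $\rho\in\R^d$ give the values of the variables in scope. A \emph{run} at $\rho$ is a pair $(f;Q)$. The \emph{formula} $f$ is an analytic germ at $\rho$. The finite list $Q$ of \emph{tests} consists of analytic germs that vanish at $\rho$. The \emph{value} of the run is $f(\rho)$.

If $\gamma$ is a germ at $\rho$ and $h$ is a germ at $(\rho,\gamma(\rho))$, write $h\langle\gamma\rangle$ for the germ $\rho'\mapsto h(\rho',\gamma(\rho'))$. We apply this notation to lists entrywise. The relation ``$E$ has run $(f;Q)$ at $\rho$'' is defined inductively by five rules. There is no rule for $\bot$.

\begin{description}
\item[Var.] A variable has its coordinate function as formula, and no tests.

\item[Prim.] If each $E_i$ has run $(f_i;Q_i)$ and the tuple of values lies in the domain of $\varphi$, then $\varphi(E_1,\dots,E_m)$ has run $(\varphi(f_1,\dots,f_m);Q_1,\dots,Q_m)$.

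\item[If.] Let the guard have run $(f_0;Q_0)$, and let the branch selected by $f_0(\rho)$ have run $(f;Q)$. The conditional has run $(f;Q_0,f_0,Q)$ if $f_0(\rho)=0$, and $(f;Q_0,Q)$ otherwise.

\item[Der.] Let $E_0$ have run $(\gamma;Q_0)$ at $\rho$, and let $E$ have run $(f;Q)$ at $(\rho,\gamma(\rho))$. Then $\der{E}{x}{E_0}$ has run $((\partial_xf)\langle\gamma\rangle;Q_0,Q\langle\gamma\rangle)$.

\item[Int.] Let the limits have runs $(\gamma;Q)$ and $(\bar\gamma;\bar Q)$, with values $\alpha\le\beta$. (If $\alpha>\beta$, exchange the limits and negate the resulting formula.) Suppose that the integrand has a run at $(\rho,r)$ for every $r\in[\alpha,\beta]$.

A test $q$ of that run is \emph{effective} if $q(\rho,\cdot)$ is not identically zero near $r$. Call $r$ a \emph{switching point} if there is an effective test. We require:
\begin{itemize}
\item[(I1)] There are only finitely many switching points $c_1<\dots<c_{l-1}$ in $(\alpha,\beta)$. Put $c_0=\alpha$ and $c_l=\beta$.
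\item[(I2)] For $1\le i\le l$ there is a function $f_i$, analytic near $\{\rho\}\times[c_{i-1},c_i]$, whose germ at $(\rho,r)$ is the formula of the integrand whenever $c_{i-1}<r<c_i$.
\end{itemize}
If $\alpha=\beta$, let $f_1$ be the formula at $(\rho,\alpha)$.

Put $\gamma_0=\gamma$ and $\gamma_l=\bar\gamma$. For $0<i<l$, let $q$ be the first effective test at $(\rho,c_i)$, and let $\mu\ge1$ be the order of the zero of $q(\rho,\cdot)$ at $c_i$. The implicit function theorem gives a unique analytic germ $\gamma_i$ with
\[
\gamma_i(\rho)=c_i,\qquad(\partial_x^{\mu-1}q)\langle\gamma_i\rangle=0 .
\]
If $Q_i$ is the list of tests at $(\rho,c_i)$, the integral has run
\[
\Bigl(\sum_{i=1}^{l}\int_{\gamma_{i-1}}^{\gamma_i}f_i\,dx\ ;\ \ Q,\ \bar Q,\ Q_0\langle\gamma_0\rangle,\dots,Q_l\langle\gamma_l\rangle\Bigr).
\]
\end{description}

The germs of $f_i$ at the ends of its piece are determined by analytic continuation. By induction on derivations, a tree therefore has at most one run at each point. The run of a program is that of its B\"ohm tree.

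The value of an integral is the Riemann integral of the values of its integrand. A derivative differentiates the formula of the branch taken, as in automatic differentiation, and the germs $\gamma_i$ supply the boundary terms of Leibniz's rule. A program without derivatives and integrals has its usual call-by-name value.

\subsection{Properties}

The first lemma is the one on which the main theorem rests. Its treatment of analytic continuation is that of the Poincar\'e--Volterra theorem.

\begin{lemma}[Countability]\label{lem:count}
For each program $u$ there is a countable family $\cF$ of analytic functions such that the formula of every run of $u$ is a germ of a member of $\cF$.
\end{lemma}

\begin{proof}
A \emph{box} is a product of bounded open intervals with rational ends, in any dimension. Start with the restrictions to boxes of the coordinate functions, the rational constants, addition, subtraction, and the finitely many primitives of $u$. Let $\cF$ be the closure of this family under the following operations.
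\begin{enumerate}
\item[(a)] Partial differentiation, and composition on any box on which the composite is defined.
\item[(b)] Passing from $h$ on $U\times J$ to $\int_c^xh(\rho,z)\,dz$, for rational $c\in J$.
\item[(c)] Passing from $h$ on $U\times J$ to the function $U\to J$ that gives its zero, when $\partial_xh$ never vanishes and each $h(\rho,\cdot)$ has a zero.
\item[(d)] Passing from $h$ to an analytic function on a box that agrees with $h$ on a nonempty open set.
\end{enumerate}
The intersection of two boxes is connected, so the result of (d) is determined by $h$ and the new box. Each operation thus gives countably many results from finitely many arguments, and $\cF$ is countable.

We show by induction on derivations that all formulas and tests of subtrees of $\BT(u)$ are germs of members of $\cF$. For the first four rules this follows from (a).

In rule Int, the germs $\gamma_i$ are covered by (a), (c) and (d), and so are the new tests. By the induction hypothesis and (d), the restriction of $f_i$ to any sufficiently small box around a point of $\{\rho\}\times[c_{i-1},c_i]$ lies in $\cF$. This includes the endpoints, because such a box meets the open piece; if $\alpha=\beta$ it is immediate. Subdivide $[c_{i-1},c_i]$ at finitely many rational points so that each part lies in one of these boxes. Then $\int_{\gamma_{i-1}}^{\gamma_i}f_i\,dx$ is a finite sum of differences of functions of the form (b), composed with $\gamma_{i-1}$, $\gamma_i$ or rational constants.
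\end{proof}

The next three lemmas are proved in the appendix.

\begin{lemma}[Reparametrization]\label{lem:rep}
Let $u$ be a program in the variable $s$, with formula $f$ at $s_0$.
\begin{enumerate}
\item[(1)] The program $\der{\,u[r/s]}{r}{s}$ has formula $f'$ at $s_0$.
\item[(2)] Suppose that $u=v[a\oplus h*s/y]$, where $a,h$ are closed and $y$ is the only free variable of $v$. Then $\der{\,v[(a\oplus h*s)\oplus h*r/y]}{r}{0}$ has formula $f'$ at $s_0$.
\end{enumerate}
\end{lemma}

We call $f'(s_0)$ the \emph{computed derivative} of $u$ at $s_0$.

\begin{lemma}[Paths]\label{lem:paths}
From a finite flat tree $E$ one can compute a finite set of \emph{paths} $(C,e)$, where $e$ is plain and $C$ is a finite set of conditions $q\ge0$ or $q<0$ with $q$ plain, with the following property. Call a path \emph{valid} at $\rho$ if all its trees are defined at $\rho$ and its conditions hold there. Then $E$ has a run at $\rho$ if and only if some path is valid at $\rho$. For any valid path, the formula is the germ of $e$, and the tests are the germs of those $q$ that vanish at $\rho$.
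\end{lemma}

Conditions (I1) and (I2) hold automatically in a basic case, however degenerate the tests are.

\begin{lemma}\label{lem:auto}
If an integrand is finite, flat and free of $\bot$, and its primitives are analytic everywhere, then the integral has a run wherever its limits do.
\end{lemma}

\section{The Newton--Leibniz Formula}\label{sec:NL}

We begin with a calculation that uses a function variable, a moving discontinuity and recursion together.

\begin{example}\label{ex:main}
Let $y:\B\to\B$, and put
\begin{align*}
\ell&=\fix\,\bigl(\lambda f.\lambda z.\ \ite{z\ge2}{1+f(z/2)}{z}\bigr),\\
t&=\ell\Bigl(8\int_0^1(\ite{y\,z\ge0}{1}{0})\,dz\Bigr).
\end{align*}
We integrate the derivative of $t$ from $a=\lambda z.\,{-z^2}$ to $b=\lambda z.\,1-z^2$. At the point $s\in(0,1)$ of the segment, the guard is $s-z^2$. The integrand switches at $\sqrt s$, and the inner integral has formula $\sqrt s$. The computed derivative is $4/\sqrt s$, $2/\sqrt s$ or $1/\sqrt s$, according to the depth of the recursion. Hence
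\[
\int_a^b\der{t}{y}{x}dx=\int_0^{1/16}\frac{4\,ds}{\sqrt s}+\int_{1/16}^{1/4}\frac{2\,ds}{\sqrt s}+\int_{1/4}^1\frac{ds}{\sqrt s}=4 .
\]
This equals $t[b/y]\ominus t[a/y]=\ell\,8-\ell\,0$.
\end{example}

In general we need the following classical integral \cite[Chapters VII and VIII]{Saks}. A continuous function $F$ on $[\alpha,\beta]$ is \emph{ACG} if the interval is a countable union of closed sets on each of which $F$ is absolutely continuous. A function $g$, defined almost everywhere, is \emph{Denjoy--Khintchine integrable} if it is almost everywhere the approximate derivative of an ACG function $F$. Such an $F$ is unique up to a constant, and the integral of $g$ is $F(\beta)-F(\alpha)$. This integral extends the narrow Denjoy integral, which coincides with the Henstock--Kurzweil integral and extends Lebesgue's.

\begin{theorem}[Newton--Leibniz along curves]\label{thm:curve}
Let $u$ be a program in $d$ variables, let $\xi:[\alpha,\beta]\to\R^d$ be absolutely continuous, and let $F:[\alpha,\beta]\to\R$ be continuous. Suppose that for all but countably many $s$, the program has a run at $\xi(s)$ with value $F(s)$. Let $f_s$ be its formula. Then
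\[
g(s)=\nabla f_s(\xi(s))\cdot\xi'(s)
\]
is Denjoy--Khintchine integrable, and its integral is $F(\beta)-F(\alpha)$.
\end{theorem}

\begin{proof}
Take $\cF$ from Lemma~\ref{lem:count}. Consider the countably many pairs $(h,J)$ in which $h\in\cF$, the set $J$ is the intersection of $[\alpha,\beta]$ with a closed rational interval, and $\xi(J)\subseteq\operatorname{dom}h$. For each pair put
\[
A_{h,J}=\{s\in J: F(s)=h(\xi(s))\}.
\]
This set is closed. The function $h\circ\xi$ is absolutely continuous on $J$, so $F$ is absolutely continuous on $A_{h,J}$. Every nonexceptional $s$ belongs to some $A_{h,J}$ for which $f_s$ is a germ of $h$. Adding the exceptional points as singletons, we see that $F$ is ACG.

By the Lebesgue density theorem there is a null set $N$, containing the exceptional points, such that at each $s\notin N$ the curve is differentiable and $s$ is a density point of every $A_{h,J}$ that contains it. Let $s\notin N$, and choose $(h,J)$ with $s\in A_{h,J}$ and $f_s$ a germ of $h$. Then $F$ agrees with $h\circ\xi$ on a set of density one at $s$. So the approximate derivative of $F$ at $s$ is $(h\circ\xi)'(s)=g(s)$.
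\end{proof}

We now pass to arbitrary types. For closed terms $a,b:S$, the path of integration consists of finitely many \emph{legs}. A leg has a term $p:S$ in a real variable $s$, two real \emph{limits}, and two \emph{corners} of type $S$.
\begin{itemize}
\item If $S=\B$, there is one leg, with $p=s$. Its limits and its corners are $a,b$.
\item If $S$ is a function type, there is one leg, with $p=a\oplus(b\ominus a)*s$, limits $0,1$, and corners $a,b$.
\item If $S$ is a tuple type, take the legs from $\pi_ia$ to $\pi_ib$ for $i=1,\dots,n$ in turn. Place their terms and corners in the hole of $(\pi_1b,\dots,\pi_{i-1}b,\Box,\pi_{i+1}a,\dots,\pi_na)$.
\end{itemize}
Up to $\beta\eta$-equality, consecutive legs share a corner, the first corner is $a$, and the last is $b$.

\begin{definition}\label{def:cont}
A term $y:S\vdash v:\B$ is \emph{continuous from $a$ to $b$} if the following holds for each leg. The limits have values $\alpha,\beta$, and there is a continuous function $F$ on the closed interval between them such that:
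\begin{itemize}
\item $v[p/y]$ has value $F(s)$ at all but countably many $s$;
\item $v$ has values $F(\alpha)$ and $F(\beta)$ at the two corners.
\end{itemize}
\end{definition}

By Section~\ref{sec:types}, an observation of a closed integral expands into a finite sum of integrals over a real variable. Its \emph{total value} is obtained by reading these outermost integrals as oriented Denjoy--Khintchine integrals of the values of their integrands. Whenever rule Int gives a value, the total value is the same.

\begin{theorem}[Newton--Leibniz]\label{thm:NL}
Let $S,T$ be any types, let $y:S\vdash t:T$, let $a,b:S$ be closed, and let $O$ be an observation for $T$. If $Ot$ is continuous from $a$ to $b$, then the total value on the left exists and
\[
O\Bigl(\int_a^b\der{t}{y}{x}\,dx\Bigr)=O\bigl(t[b/y]\ominus t[a/y]\bigr).
\]
\end{theorem}

\begin{proof}
We show by induction on $S$ that the left side expands into one real integral for each leg, whose integrand evaluates to the computed derivative of $Ot[p/y]$ wherever that program has a run.
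\begin{itemize}
\item Case $S=\B$. The integrand is $\der{\,Ot[r/y]}{r}{s}$, and Lemma~\ref{lem:rep}(1) applies.
\item Case $S$ is a function type. With $h=b\ominus a$, the integrand is $\beta\eta$-equal to
\[
\der{\,Ot[(a\oplus h*s)\oplus h*r/y]}{r}{0},
\]
and Lemma~\ref{lem:rep}(2) applies.
\item Case $S=(S_1,\dots,S_n)$. Put $t_i=t[(\pi_1b,\dots,\pi_{i-1}b,y_i,\pi_{i+1}a,\dots,\pi_na)/y]$. Unfolding the definitions and reducing projections gives
\[
\int_a^b\der{t}{y}{x}dx=\bigoplus_{i=1}^n\int_{\pi_ia}^{\pi_ib}\der{t_i}{y_i}{x_i}dx_i .
\]
The induction hypothesis applies to each summand.
\end{itemize}
Apply Theorem~\ref{thm:curve} to each leg, with $\xi(s)=s$. The integral over the leg is the difference of the values of $Ot$ at its corners, and these differences telescope.
\end{proof}

Other free variables are handled by closed substitutions, as in \cite{XH}. Suppose that the terms contain neither $\fix$ nor conditionals, and the primitives are analytic everywhere. Then all normal forms are plain and Definition~\ref{def:cont} holds automatically. When $S$ is built from $\B$ by tuples, this gives the formula of Xu and Hu over $\R$. Their statement also allows an abstract base type and higher-order constants, whose interpreter is assumed to satisfy the formula. We do not treat those.

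\subsection*{Application: Incremental Computation}

Suppose that a function argument $a$ of a real-valued term $t$ is replaced by $b$, and that $t$ is continuous from $a$ to $b$. Theorem~\ref{thm:NL} gives the change of the result as an integral, even if the recursion depth and the discontinuities change along the way. With $t=y(a_1,a_2)$ and the path from addition to multiplication, we obtain the identity requested in the conclusion of \cite{XH}.

If the computed derivative along the segment is bounded in absolute value by $M$, the integral is a Lebesgue integral, and the result changes by at most $M$. No Lipschitz property has to be known beforehand.

\section{Definable Functions}\label{sec:def}

Theorem~\ref{thm:curve} uses only continuity and Lemma~\ref{lem:count}. We now show that nothing more can be said about programs in general. A program \emph{computes} $F$ if it has value $F(y)$ at every $y\in[0,1]$. Let $\mathcal C$ be the ternary Cantor set.

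\begin{example}[Deciding the Cantor set]\label{ex:cantor}
Put $h(v,y)=-\frac12-\cos(2\pi3^vy)$. A point $y\in[0,1]$ lies in $\mathcal C$ if and only if $h(n,y)\le0$ for all integers $n\ge0$. Define
\begin{align*}
\Phi(w,y)&=\int_0^w\exp\bigl(w\,h(v,y)-9w^2\,9^v\sin^2(\pi v)-v\bigr)\,dv,\\
\mathit{out}(y)&=\int_0^1\bigl(\ite{x\le0}{0}{\ite{\Phi(1/x,y)\ge3}{1}{0}}\bigr)\,dx .
\end{align*}

Let $y\in\mathcal C$, $w\ge1$ and $v\ge0$, and let $\delta$ be the distance from $v$ to the nearest integer. The mean value theorem gives $h(v,y)\le12\cdot3^v\delta$, and we have $\sin^2(\pi v)\ge4\delta^2$. With $X=w3^v\delta$, the exponent is at most $12X-36X^2-v\le1-v$. So $\Phi<3$, there are no switching points in $(0,1)$, and $\mathit{out}(y)=0$.

Let $y\notin\mathcal C$, say $h(n,y)=\eta>0$. For large $w$, the exponent is at least $w\eta-O(1)$ on $[n,n+1/w]$. Hence $\Phi(w,y)\to\infty$. The function $\Phi(1/x,y)-3$ is analytic for $x>0$ and positive near $0$, so it has finitely many zeros in $(0,1]$. Between them the formula of the integrand is a constant. Thus (I1) and (I2) hold, and $\mathit{out}(y)>0$.
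\end{example}

\begin{theorem}[Definability]\label{thm:def}
Allow arbitrary analytic primitives. A continuous function $F:[0,1]\to\R$ is computed by a program if and only if its graph is covered by countably many graphs of analytic functions on open intervals.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:count}. For sufficiency, exhaust the open intervals by compact ones. Since $F$ is continuous, we obtain nonempty closed sets $A_j$, $j\in\N$, that cover $[0,1]$, and analytic functions $h_j$ with $F=h_j$ on $A_j$.

Let $Z$ be a standard normal random variable. For $|z-j|<\frac12$ and $x>0$, define two primitives
\[
H(z,y)=h_j(y),\qquad \Delta(z,x,y)=\mathbb E\,\dist(y+xZ,A_j).
\]
The second is a Gaussian convolution of a function of linear growth, and is therefore analytic. Since $\mathbb E|Z|<1$, we have $|\Delta(j,x,y)-\dist(y,A_j)|<x$. Put
\[
\mathit{out}(z,y)=\int_0^1\bigl(\ite{x\le0}{0}{\ite{\Delta(z,x,y)\ge x}{1}{0}}\bigr)\,dx .
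\]
If $y\in A_j$, then $\Delta(j,x,y)<x$ for all $x>0$, and $\mathit{out}(j,y)=0$. Otherwise $\Delta(j,x,y)-x$ is positive for small $x$, so it has finitely many zeros in $(0,1]$. As in Example~\ref{ex:cantor}, $\mathit{out}(j,y)$ then has a positive value. Hence
\[
\fix\,\bigl(\lambda f.\lambda z.\ \ite{\mathit{out}(z,y)\le0}{H(z,y)}{f(z+1)}\bigr)\ 0
\]
finds the first $j$ with $y\in A_j$ and returns $F(y)$.
\end{proof}

\begin{theorem}\label{thm:HK}
There is a program that computes a continuous function on $[0,1]$ and whose computed derivative is not Henstock--Kurzweil integrable. It uses only arithmetic, $\exp$, $\sin$, $\cos$, rational constants, $\pi$ and $\log3$.
\end{theorem}

\begin{proof}
The program evaluates $\mathit{out}(y)$ from Example~\ref{ex:cantor}, and returns $0$ if $y\in\mathcal C$. Otherwise it returns $G\,1\,y$, where
\[
G\,n\,y=\begin{cases}G\,(n+1)\,(3y)&y<1/3,\\ G\,(n+1)\,(3y-2)&y>2/3,\\ (3y-1)(2-3y)/n&\text{otherwise.}\end{cases}
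\]
This recursion terminates off $\mathcal C$. The resulting function $F$ vanishes on $\mathcal C$, and on each gap of length $3^{-n}$ it is a parabolic arc of height $1/(4n)$. So $F$ is continuous.

Suppose that the computed derivative were Henstock--Kurzweil integrable. By Theorem~\ref{thm:curve}, applied to subintervals, its indefinite integral would be $F$. Such an indefinite integral has the following property \cite[Theorem VII.9.1 and Chapter VIII]{Saks}: every nonempty closed set meets some open interval in which the oscillations of $F$ over the gaps of the set have a finite sum. But an open interval that meets $\mathcal C$ contains at least $2^{n-n_0}$ gaps of length $3^{-n}$, for some $n_0$ and all $n\ge n_0$. The sum $\sum_n2^{n-n_0}/(4n)$ diverges.
\end{proof}

\section{The Rank of the Integral}\label{sec:rank}

For flat programs a more elementary integral suffices: one only has to iterate the passage to an improper integral.

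\begin{definition}
On a compact interval $I$, a function $F$ is a \emph{$0$-antiderivative} of $g$ if $g$ is Riemann integrable and $F$ is an indefinite integral of it. For an ordinal $\nu>0$, it is a \emph{$\nu$-antiderivative} of $g$ if it is continuous and there is a finite set $P$ such that, on each compact subinterval disjoint from $P$, it is a $\nu'$-antiderivative for some $\nu'<\nu$. The \emph{rank} is the least such $\nu$.
\end{definition}

\begin{example}
The pair $F(s)=\sqrt s$, $g(s)=1/(2\sqrt s)$ has rank $1$ on $[0,1]$, with $P=\{0\}$. In general, the increments of a $\nu$-antiderivative are determined from Riemann integrals of $g$ by finite sums and by limits nested to depth $\nu$.
\end{example}

Call a primitive \emph{computable} if its domain is a computably enumerable union of boxes, on which its partial derivatives of all orders $\ge0$ are uniformly computable. Rational constants, arithmetic, $\exp$, $\log$, $\sin$ and $\cos$ are examples. Let $\CK$ be the least noncomputable ordinal. We write $K^{(\nu)}$ for the $\nu$-th Cantor--Bendixson derivative of $K$, and use two published facts.
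\begin{itemize}
\item If $K\subseteq2^{\N}$ is a countable $\Pi^0_1$ class relative to $X$, then $K^{(\nu)}=\emptyset$ for some $X$-computable ordinal $\nu$ \cite{Kre,CCSSW}.
\item Every ordinal computable in a hyperarithmetic set is computable (Spector; see \cite{Sacks}).
\end{itemize}

\begin{theorem}[Rank]\label{thm:rank}
Let a flat program compute a continuous function $F$ on $[0,1]$, with computed derivative $g$.
\begin{enumerate}
\item[(1)] $F$ is analytic outside a countable closed set, and is a $\nu$-antiderivative of $g$ for some countable $\nu$.
\item[(2)] If the primitives of the program are computable, the rank is below $\CK$.
\item[(3)] Ranks are unbounded below $\CK$, even among programs without derivatives or integrals that use only rational constants and arithmetic and compute everywhere differentiable functions.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) A derivation of a run of a flat tree visits finitely many nodes. Indeed, only rule Int has infinitely many premises, and an integrand without conditionals is visited entirely by any one of them. So the runs of the program are exactly the runs of its finite approximants $E_m$.

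Call a compact rational interval \emph{certified} if a single path of some $E_m$ is valid throughout it. Let $K$ be $[0,1]$ minus the interiors of the certified intervals. It is compact, and outside it $F$ is analytic with $F'=g$, by Lemma~\ref{lem:paths}.

If $s\in K$, some path is valid at $s$ but not on a neighbourhood of $s$. Domains and strict inequalities are open, so a condition $q\ge0$ of that path has $q(s)=0$ without $q$ vanishing near $s$. Thus $s$ is an isolated zero of one of countably many analytic functions. Hence $K$ is countable, and $K^{(\nu)}=\emptyset$ for some countable $\nu$.

We claim that $F$ is a $\nu$-antiderivative on every compact interval $I\subseteq[0,1]$ with $(K\cap I)^{(\nu)}=\emptyset$. If $K\cap I$ is empty, this is clear. Otherwise, by compactness, the first empty derivative has a successor index $\nu'+1\le\nu$, and $P=(K\cap I)^{(\nu')}$ is finite. Every compact subinterval $I'$ disjoint from $P$ has $(K\cap I')^{(\nu')}=\emptyset$. The claim follows by induction on $\nu$.

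\smallskip
(2) By the chain rule, Leibniz's rule and compactness, the functions denoted by plain trees are computable in the above sense, uniformly in the tree. The statement that $q$ is defined on a compact rational interval is then $\Sigma^0_1$. Given this, ``$q<0$ on the interval'' is $\Sigma^0_1$, and ``$q\ge0$ on the interval'' is $\Pi^0_1$. So the certified intervals are enumerable in the halting set $\emptyset'$.

The binary expansion map $2^{\N}\to[0,1]$ is computable, onto, and at most two-to-one. Hence the preimage $\tilde K$ of $K$ is a countable $\Pi^0_1$ class relative to $\emptyset'$. By the two facts above, $\tilde K^{(\nu)}=\emptyset$ for some $\nu<\CK$. Under a continuous surjection of compact metric spaces, the $\nu$-th derivative of the image is contained in the image of the $\nu$-th derivative. So $K^{(\nu)}=\emptyset$, and the claim in (1) applies.

\smallskip
(3) We encode a well-founded tree in an oscillating function, a standard method for Denjoy ranks \cite{DK,Wes}. Let $o$ be a notation in Kleene's $\mathcal O$ for the ordinal $|o|$. For $k\ge1$, let $o[k]$ be the predecessor of $o$ if $o$ is a successor notation, and the $k$-th term of its fundamental sequence if it is a limit notation. Then $|o[k]|$ is nondecreasing in $k$, and $\sup_k(|o[k]|+1)=|o|$.

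Put $b_k=1/k$ for odd $k$ and $b_k=0$ for even $k$. On $[0,1]$ define
\[
F_o(x)=\begin{cases}3x^2-2x^3&\text{if }|o|=0\text{ or }x=0,\\[2pt]
b_{k+1}+(b_k-b_{k+1})\,F_{o[k]}\bigl(k(k+1)x^2-k\bigr)&\text{otherwise, with }k=\lfloor1/x^2\rfloor .\end{cases}
\]
This is a program of the required kind, because partial recursive functions of integers and the floor of a positive real can be programmed with $\fix$ and comparisons. It terminates because $|o|$ decreases.

By induction on $|o|$, the function $F_o$ is differentiable, takes values in $[0,1]$, and satisfies $F_o(0)=0$, $F_o(1)=1$ and $F_o'(0)=F_o'(1)=0$. Indeed, $x\mapsto k(k+1)x^2-k$ maps $I_k=[(k+1)^{-1/2},k^{-1/2}]$ diffeomorphically onto $[0,1]$. Adjacent pieces meet with equal values and zero derivatives. On $I_k$ we have $0\le F_o(x)\le1/k\le2x^2$, which settles the point $0$.

For a continuous function $F$ on a compact interval $I$, define closed sets $V^\nu$ as follows. Let $V^0=I$, and take intersections at limits. Let $V^{\nu+1}$ consist of those $x\in V^\nu$ such that $F$ has unbounded variation on $V^\nu\cap U$ for every neighbourhood $U$ of $x$. These sets grow with $I$, and whether an interior point belongs to them depends only on $F$ near that point.

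If $F$ is a $\nu$-antiderivative, then $V^{\nu+1}=\emptyset$. For $\nu=0$ this holds because $F$ is Lipschitz. For $\nu>0$, the induction hypothesis shows that $V^\nu$ contains only points of $P$ and endpoints of $I$, so it is finite.

It remains to show that $0\in V^{|o|}$ for $F_o$, since this forces the rank to be at least $|o|$. We use induction on $|o|$, the case $|o|=0$ being trivial. As $b_k\ne b_{k+1}$, the induction hypothesis puts the left end of $I_k$ in $V^{|o[k]|}$. Let $\nu<|o|$. Then the closed set $V^\nu$ contains $k^{-1/2}$ for all large $k$, and hence contains $0$. Now $F_o(k^{-1/2})=b_k$ and $\sum_k|b_k-b_{k+1}|=\infty$, so $0\in V^{\nu+1}$. This holds for all $\nu<|o|$, and therefore $0\in V^{|o|}$.
\end{proof}

The lower bound depends only on the function $F_o$. It would remain if the computed derivative were replaced by the exact one.

\section{Taylor's Theorem}\label{sec:taylor}

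Let $y:S\vdash t:T$, let $a,h:S$ be closed, and let $O$ be an observation for $T$. The iterated derivatives in direction $h$ are the programs
\[
u_0=Ot[a\oplus h*s/y],\qquad u_{k+1}=\der{\,u_k[r/s]}{r}{s}.
\]
By Lemma~\ref{lem:rep}(1), if $u_0$ has formula $f$ at a point, then $u_k$ has formula $f^{(k)}$ there. Write $F_k(s)$ for its value.

\begin{example}
The program $\ite{s\ge\frac12}{(s-\frac12)^2}{0}$ has zero Taylor series at $0$, but has value $\frac14$ at $1$. So the global series expansion of \cite{XH} does not survive comparisons. The first-order remainder $\int_{1/2}^12(1-s)\,ds=\frac14$ does account for the difference.
\end{example}

\begin{theorem}[Taylor]
Suppose that $u_0$ has a run at every point of $[0,1]$, and that $F_0,\dots,F_n$ are continuous there.
\begin{enumerate}
\item[(1)] With the Denjoy--Khintchine integral,
\[
F_0(1)=\sum_{k=0}^n\frac{F_k(0)}{k!}+\int_0^1F_{n+1}(s)\frac{(1-s)^n}{n!}\,ds .
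\]
\item[(2)] For all but countably many $s_0$ in a dense open subset of $(0,1)$, we have
$F_0(s)=\sum_{k\ge0}F_k(s_0)(s-s_0)^k/k!$ for $s$ near $s_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The program $\sum_{k\le n}u_k\,(1-s)^k/k!$ computes a continuous function. Its computed derivative telescopes to $F_{n+1}(s)(1-s)^n/n!$. Apply Theorem~\ref{thm:curve}.

(2) The countably many closed sets in the proof of Theorem~\ref{thm:curve}, taken for $u_0$, cover $[0,1]$. By Baire's theorem, the union $W$ of their interiors is dense, and $F_0$ is analytic on $W$. Let the formula at $s_0\in W$ be a germ of $e\in\cF$. If it is not the germ of $F_0$, then $s_0$ is an isolated zero of $F_0-e$. There are only countably many such points. At the others, the numbers $F_k(s_0)$ are the derivatives of the analytic function $F_0$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The Hypotheses}

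Continuity is necessary if the formula is to hold on all subintervals, because an indefinite Denjoy--Khintchine integral is continuous.

Each of the following relaxations admits the Cantor function $\kappa$. Since $\kappa$ is locally constant almost everywhere, \eqref{eq:NL} then fails for every derivative that is correct almost everywhere and every integral that ignores null sets.
\begin{itemize}
\item \emph{A null set of exceptions in place of a countable one.} The recursion on ternary digits computes $\kappa$ off $\mathcal C$.

\item \emph{Omitting (I1).} Let $\kappa_k$ be the usual piecewise linear approximations, with $\kappa_0(y)=y$ and $|\kappa_k-\kappa_{k-1}|\le2^{-k}$. They are programmable uniformly in $k$. With $k=\lfloor1/x\rfloor$, and the integrand set to $0$ at $x=0$,
\[
\kappa(y)=y+\int_0^1k(k+1)\bigl(\kappa_k(y)-\kappa_{k-1}(y)\bigr)\,dx .
\]
The integrand is Riemann integrable, and its formula on each piece is a polynomial.

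\item \emph{Requiring (I2) only on the open pieces.} Extend $\kappa$ by constants, and take the primitive $H(x,y)=\mathbb E\,\kappa(y+xZ)$, which is analytic for $x>0$. Then
\[
\kappa(y)=H(1,y)-\int_0^1\bigl(\ite{x\le0}{0}{\partial_xH(x,y)}\bigr)\,dx ,
\]
where the integral is improper at $0$ and has no switching point in $(0,1)$.
\end{itemize}
These examples do not exclude every weakening. Condition (I2) also rejects harmless singularities, such as the square root that appears when the area of a disc is computed in Cartesian coordinates.

\subsection{The Chain Rule}

The chain rule of \cite{XH} does not extend through function types in our semantics. Let $G\,r=\lambda x.\,\ite{r\ge x}{1}{0}$ and $L\,y=\int_0^1y\,x\,dx$. The derivative of $L(G\,r)$ at $r=\frac12$ is correctly computed as $1$. The pointwise derivative of $G$ is $0$, so composing the two derivatives gives $0$. Theorem~\ref{thm:NL} is not affected, because it differentiates the normal form of the whole observation.

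\section{Related Work}

\noindent\textbf{Differential Calculi with Integration.}
The typed form of \eqref{eq:NL}, the rules at tuple types and the two-stage semantics are due to Xu and Hu \cite{XH}. Antiderivatives in models of differential linear logic were developed by Ehrhard \cite{Ehr}, Cockett and Lemay \cite{CL}, and Lemay \cite{Lem}. The smooth case at function types should be regarded as known from that work. The languages of \cite{SMC,DEG} combine integration with nonsmooth differentiation in computable analysis, where exact comparison of reals is not available.

\medskip\noindent\textbf{Automatic Differentiation.}
Differentiating the formula of the branch taken is standard; see Abadi and Plotkin \cite{AP}. The closest integral formula is that of Bolte and Pauwels \cite{BP}, for continuous finite selections of log-exp functions along absolutely continuous curves. Those functions are locally Lipschitz, so the Lebesgue integral suffices.

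Countable families of analytic branches appear in Lee, Yu, Rival and Yang \cite{LYRY}. Mazza and Pagani \cite{MP} and Huot, Lew, Mansinghka and Staton \cite{HLMS} treat recursion. For programs without integrals, Theorem~\ref{thm:curve} and Theorem~\ref{thm:rank}(1) could also be deduced from their piecewise analytic representations and classical analysis. Our inner integrals leave that class. Example~\ref{ex:cantor} decides the Cantor set, whose indicator is noted in \cite{HLMS} to have no such representation.

\medskip\noindent\textbf{Parametric Discontinuities.}
Generating boundary terms when differentiating an integral is the idea behind the languages of Bangaru et al.\ \cite{Teg} and Michel et al.\ \cite{Potto}; see also the distributional semantics of \cite{AL}. The first two rely on invertible changes of variables for the guards, and handle some multiple integrals that (I2) rejects. Our rule accepts degenerate guards and is combined with general recursion.

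\medskip\noindent\textbf{Denjoy Ranks.}
Dougherty and Kechris \cite{DK} and Westrick \cite{Wes} analyse the logical complexity of Denjoy's integration process. The sets $V^\nu$ form the bounded-variation derivation studied in \cite{Wes}. Theorem~\ref{thm:rank} applies these methods to functions that a terminating program computes exactly.

\section{Conclusion}

Over the reals with analytic primitives, the Newton--Leibniz formula holds at all types for programs that evaluate continuously along the path, provided that inner integrals satisfy (I1) and (I2). The Denjoy--Khintchine integral suffices for this, and the Henstock--Kurzweil integral does not. Two directions remain open.
\begin{itemize}
\item \emph{Endpoint singularities.} It would be useful to admit algebraic and logarithmic singularities in (I2) while keeping Lemma~\ref{lem:count}.
\item \emph{A compositional derivative.} A chain rule through function types would need derivative types that record the motion of discontinuities.
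\end{itemize}

\appendix
\section{Proofs of the Calculus Properties}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
We prove (2) first. Let $\psi$ be a fresh binary constant on $\B$, lifted to all types, and let $E=\BT(v[\psi\,a\,h/y])$. The B\"ohm trees of $u$ and of $v[(a\oplus h*s)\oplus h*r/y]$ arise from $E$ by reading each node $\psi(E_1,E_2)$ as
\[
E_1+E_2\cdot s\qquad\text{and}\qquad(E_1+E_2\cdot s)+E_2\cdot r,
\]
respectively. This holds for each finite approximant, and hence for the limit.

Let $z$ stand for the bound variables in scope. For a germ $e$ at $(s_0,z_0)$, let $e^*$ be the germ of $e(s+r,z)$ at $(s_0,0,z_0)$. Call two lists \emph{similar} if they have the same entries, in the same order of first occurrence. Similarity is preserved by concatenation and by entrywise maps, and similar lists have the same first effective test.

We claim that if the first reading of a subtree has run $(e;Q)$ at $(s_0,z_0)$, then the second has a run at $(s_0,0,z_0)$ with formula $e^*$ and a list similar to $Q^*$. We use induction on the derivation.
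\begin{itemize}
\item Case $\psi$. The formulas are $e_1+e_2s$ and $e_1^*+e_2^*s+e_2^*r$, as required. The lists $Q_1^*,Q_2^*$ and $Q_1^*,Q_2^*,Q_2^*$ are similar.
\item Cases Var, Prim, If and Der. The operation $*$ preserves values, so the same branches are taken. It commutes with primitives, with differentiation in a bound variable, and with $\langle\cdot\rangle$.
\item Case Int. At $r=0$, the tests $q$ and $q^*$ have the same section in the integration variable. So the switching points and the orders $\mu$ are the same, and the first effective tests correspond. The functions $f_i^*$ witness (I2). By uniqueness, the implicit functions are the $\gamma_i^*$. The resulting formula and list are as claimed.
\end{itemize}
At the root we obtain the formula $f(s+r)$, and rule Der gives $f'(s)$.

For (1), use the same induction without $\psi$, with $e^*(s,r,z)=e(r,z)$ at $(s_0,s_0,z_0)$.
\end{proof}

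\begin{proof}[Proof of Lemma~\ref{lem:paths}]
We define the paths by recursion, letting $(C_i,e_i)$ range over the paths of $E_i$.
\begin{itemize}
\item A variable $x$ has the path $(\emptyset,x)$, and $\bot$ has none.
\item $\varphi(E_1,\dots,E_m)$ has the paths $(\bigcup_iC_i,\ \varphi(e_1,\dots,e_m))$.
\item $\ite{E_0\ge0}{E_1}{E_2}$ has the paths
\[
(C_0\cup\{e_0\ge0\}\cup C_1,\ e_1)\quad\text{and}\quad(C_0\cup\{e_0<0\}\cup C_2,\ e_2).
\]
\item $\der{E_1}{x}{E_0}$ has the paths $\bigl(C_0\cup C_1[e_0/x],\ \der{e_1}{x}{e_0}\bigr)$.
\item In $\int_{E_1}^{E_2}E\,dx$, the integrand has no conditional. If it contains $\bot$, there are no paths. Otherwise it is plain, and the paths are $(C_1\cup C_2,\ \int_{e_1}^{e_2}E\,dx)$.
\end{itemize}
The claims follow by induction, comparing each clause with its rule. For Der we use the following fact about plain trees: if $e_0$ is defined at $\rho$, then $q[e_0/x]$ is defined at $\rho$ exactly when $q$ is defined at $(\rho,e_0(\rho))$, and its germ is $q\langle e_0\rangle$. For Int, a plain integrand has no tests, so (I1) and (I2) hold with one piece whenever it is defined on the segment.
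\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:auto}]
By induction, the integrand has a run at every point. By Lemma~\ref{lem:paths}, its formulas and tests come from finitely many everywhere analytic functions. Fix $\rho$. A switching point is an isolated zero of one of the finitely many sections $q(\rho,\cdot)$. A compact interval contains finitely many of these, which gives (I1).

At a point that is not a switching point, each $q$ in the valid path is nonzero or vanishes identically in $x$ nearby. So the same path is valid nearby on the segment. By connectedness and the identity theorem, a single everywhere analytic function gives the formulas between consecutive switching points. This is (I2).
\end{proof}

\end{document}
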